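# Without Weight Decay, Langevin Dynamics Unlearns: Rank Collapse via a Self-Similar Second Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-uniform guarantees for Langevin training of neural networks rely on weight decay, which supplies a stationary distribution. We ask whether the guarantee needs weight decay, or only its proof does. We determine the long-time behavior of unregularized Langevin dynamics for scalar-output tanh networks with one hidden layer and linearly independent inputs. At every width and positive temperature, the matrix of activation signs converges in probability to a random limit. Its possible values are exactly the sign matrices in which every row and every column is a linear combination of the others. The Neural Tangent Kernel (NTK) therefore becomes singular, and for almost all labels the limiting loss exceeds a positive constant independent of width and temperature. The probability of not having reached the limit by time $t$ is at most a negative power of $\ln t$, and for wide networks it is also at least such a power. The main tool is a truncated form of the second law of thermodynamics that needs no stationary distribution.

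## 1 Introduction

Tsipory et al. [1] recently showed that continuous-time Langevin dynamics (CLD) trains wide networks to a small loss and keeps the expected loss small forever. Building on Harel et al. [2], they use the second law of thermodynamics to carry a lower bound on the NTK from initialization to all later times. They add weight decay so that the process has a Gibbs stationary distribution, and they list this distribution as the one requirement essential to their mechanism [1, App. C].

One might expect their conclusion to survive without weight decay. A linear model that can fit $n$ samples, trained without it at inverse temperature $\beta$, settles permanently at expected loss $n/(2\beta)$. In a tanh network the weights grow and the features become signs, but a typical wide sign matrix has full rank.

We show that the conclusion fails. When the weights have size $R$, losing one unit of feature rank removes one constraint on the output weights, and multiplies the available volume by $R$. This gain eventually outweighs any fixed increase in the loss. A volume count alone, however, predicts the wrong limit. It favors rank one, whereas the dynamics can stop at any pattern whose rank is a strict local minimum.

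**Main contributions.**

- We derive a second law in self-similar variables, truncated so that it applies when different parts of parameter space have different volume growth (Lemma 2.2).
- We identify all limiting activation patterns of unregularized CLD, together with the limiting NTK and the limiting law of the loss (Theorem 4.1). It follows that weight decay cannot be removed from the main theorem of [1] (Corollary 4.2).
- We show that the logarithmic convergence rate is sharp, up to its exponent (Proposition 4.3).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\operatorname{col}S$ for the column space of $S$, and $\sigma_k$ for the $k$-th largest singular value. Positive constants $c,C$ may change between lines. They may depend on the data, width and temperature, but never on time. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2 Key technical result: a second law without a stationary distribution

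Let $U:\mathbb R^N\to[0,\infty)$ be smooth with polynomially bounded gradient, and suppose that

$$d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,dB_t \tag{1}$$

does not explode. Its reversible measure $\mu=e^{-U}d\theta$ may have infinite mass. A *solution* is a family of marginals $p_t$ of (1), started at some positive time from an absolutely continuous measure of mass at most one.

**Definition 2.1 (Self-similar reference measures).** Put $R=\sqrt{2t}$ and $s=\ln R$. For $D\in\mathbb R$, define

$$\pi=e^{-|\theta|^2/(2R^2)}\mu,\qquad \pi_D=R^{-D}\pi,\qquad \mathcal E_D(g)=R^2\int|\nabla g|^2\,d\pi_D .$$

For a solution $p_t$, define

$$h=\frac{dp_t}{d\pi},\qquad u_D=R^Dh,\qquad g_D=\frac{u_D}{1+u_D}.$$

Finally, let $\mathcal V=N-\theta\cdot\nabla U$ and $\mathcal T=\partial_s+\theta\cdot\nabla$.

**Lemma 2.2 (Truncated second law).** Let $\psi(s,\theta)\in[0,1]$ be Lipschitz on bounded intervals of $s$. For every solution and every $D$, in the sense of integration over $s$,

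$$\frac{d}{ds}\int\psi^2g_D\,d\pi_D=\int\Big[2R^2(1+u_D)\psi^2|\nabla g_D|^2+(\mathcal V-D)\psi^2g_D^2-R^2\nabla\psi^2\cdot\nabla g_D+g_D\,\mathcal T\psi^2\Big]d\pi_D .$$

The proof is in App. A. For $\psi=1$, the differentiated quantity is $\int(1+u_D)^{-1}dp_t\in[0,1]$. It measures how much of the law is spread over a volume larger than $R^D$.

If $\mu$ were homogeneous of degree $D$, then $\mathcal V$ would equal $D$ and this quantity would increase. The truncation lets us tolerate inhomogeneity: since $g_D\le1$, regions of volume much smaller than $R^D$ contribute little, however much probability they hold.

## 3 Model: shallow tanh network without weight decay

Let $X\in\mathbb R^{n\times d}$ contain the inputs and let $y\in\mathbb R^n$ contain the labels. For $\theta=(W,v)\in\mathbb R^{m\times d}\times\mathbb R^m$ and arbitrary scales $\kappa_1,\kappa_2>0$, set

$$A=\kappa_1XW^\top,\qquad \Phi=\tanh A,\qquad f=\kappa_2\Phi v,\qquad \mathcal L=\tfrac1{2n}|f-y|^2,\qquad K_{\rm NTK}=\nabla f\,\nabla f^\top .$$

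This includes the standard and NTK parameterizations. For $0<\beta<\infty$, we train by the dynamics of [1] with the weight decay deleted:

$$d\theta_t=-\nabla\mathcal L(\theta_t)\,dt+\sqrt{2/\beta}\,dB_t. \tag{2}$$

The *activation pattern* is $S_t=\operatorname{sign}A_t\in\{\pm1\}^{n\times m}$.

**Assumption 3.1.** We have $n,m\ge2$, and the rows of $X$ are linearly independent.

**Definition 3.2 (Jammed pattern).** A sign matrix is *jammed* if each row lies in the span of the other rows and each column lies in the span of the other columns.

If $S$ is jammed, neither its row space nor its column space contains a standard basis vector. Hence changing any one entry, by any nonzero amount, raises its rank.

If $S$ is not jammed, choose an offending row or column and flip its entries one at a time until it equals another one. The rank never exceeds $\operatorname{rank}S$ along this path, and it is smaller at the end.

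## 4 Rank collapse under unregularized CLD

**Theorem 4.1 (Long-time behavior).** Under Assumption 3.1, run (2) from any point $\theta_0$. There is a random jammed matrix $S_\infty$ with the following properties.

1. For all $t\ge2$, $\ \mathbb P(S_t\ne S_\infty)\le C(\ln t)^{-c}$, where $C$ may depend on $\theta_0$.
2. Every jammed matrix is a value of $S_\infty$ with positive probability.
3. $K_{\rm NTK}(\theta_t)$ converges in probability to the singular matrix $\kappa_2^2S_\infty S_\infty^\top$.
4. The loss converges in distribution to
$$\frac{1}{2n}\operatorname{dist}(y,\operatorname{col}S_\infty)^2+\frac{Z}{2\beta},$$
where, given $S_\infty$, the variable $Z$ is chi-squared with $\operatorname{rank}S_\infty$ degrees of freedom.

By conditioning, everything except the rate also holds for any random initialization.

**Corollary 4.2 (Weight decay is necessary).** Let $\mathcal L_\star(y)$ be the minimum of $\frac1{2n}\operatorname{dist}(y,V)^2$ over the proper subspaces $V\subset\mathbb R^n$ spanned by sign vectors. Under Assumption 3.1, for every width, temperature and initialization,

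$$\liminf_{t\to\infty}\mathbb E\mathcal L(\theta_t)\ge\mathcal L_\star(y).$$

The right side is positive for all $y$ outside finitely many hyperplanes.

This follows from part 4 and Fatou's lemma. The next result shows that the slow rate in part 1 is real.

**Proposition 4.3 (The collapse is slow).** If also $m\ge n(4n+2)$, then for all large $t$,

$$\mathbb P(\operatorname{rank}S_t=n)\ge c(\ln t)^{-C},$$

where $c$ may depend on $\theta_0$.

Theorem 4.1 is proved in Apps. B and C, and Proposition 4.3 in App. D.

### 4.1 Proof outline

At scale $R$, the saturated networks with pattern $S$ form a chamber of volume $\asymp R^{N-\operatorname{rank}S}$. Chambers are separated by walls, in which some activation is unsaturated.

We first show that the term containing $\mathcal V$ in Lemma 2.2 costs at most three quarters of the gradient term, plus an integrable error (Lemma B.2). The walls are the difficult part. We handle them with a Hardy-type inequality, in coordinates that make the output linear (Lemma B.1). The result is

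$$\int^\infty\mathcal E_D(g_D)\,ds\le C .$$

Adjacent chambers communicate through a passage where one preactivation and one output weight are both small. The passage has codimension two, so its normalized resistance is at most of order $\ln R=s$ (Lemma B.3). Since $\int ds/s=\infty$, there are times at which $s\,\mathcal E_D(g_D)$ is small.

At such times the density nearly agrees across each passage. A chamber connected to a much larger one, without passing through a smaller one, must then be nearly empty. This leaves only the jammed chambers. Finally, Lemma 2.2 with a cutoff $\psi$ shows that jammed chambers keep their mass.

### 4.2 Analysis of the collapse result

**Learning followed by unlearning.** On bounded time intervals, (2) converges to gradient flow as $\beta\to\infty$. Whenever gradient flow fits the data, sufficiently cold CLD therefore reaches an arbitrarily small loss with high probability, before giving it up.

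For $n=2$ and $y=(1,0)$, the limiting loss is $1/8+Z/(2\beta)$ at every width. With weight decay, and after normalizing the inputs, the floor in [1, Theorem 5.1] can be made arbitrarily small on the same task.

**Vanishing weight decay differs from none.** As isotropic weight decay tends to zero, its Gibbs law concentrates on rank-one patterns (Remark B.4). In contrast, duplicating every row and column of an invertible $k\times k$ sign matrix gives a jammed pattern of rank $k$. By part 2, the long-time and zero-decay limits do not commute in general.

## 5 Discussion

**Entropy and simplicity.** That diffuse priors favor small models is classical [7], and singular learning theory describes related volume effects [8]. The closest recent work is by Portilheiro et al. [3]. They connect the entropy of parameter symmetries to simplicity bias and "neural heat death", and examine an exchange of limits for diagonal networks at the diffusive scale.

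The tanh network has no rescaling symmetry, and its limit is selected by passages between chambers as well as by their volumes. We know of no earlier classification of the limits of unregularized CLD for such a network.

**Other effects of noise.** Li et al. [4] describe small-noise motion along a regular manifold of minimizers. Here the temperature is fixed, and the process leaves the region of small loss.

Chen et al. [5] obtain collapse to simpler subnetworks from the state dependence of gradient noise, whereas our noise is additive and isotropic. Joudaki et al. [6] identify saturated and cloned units as traps for gradient descent, and observe that injected noise can help escape cloning. Theorem 4.1 shows that noise can also create permanent degeneracy.

**Origin of the tools.** Lemma 2.2 combines the $H$-theorem for convex functionals [9] with Gaussian-weighted self-similar variables [10]. Lemma B.3 uses the random-path method for bounding resistance [11]. The picture of pieces with different dimensions is close to that of Chen and Lou [12].

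**Limitations and future work.** We do not track constants, and we expect the collapse time of a wide network to be far beyond practical horizons. The theorem also applies to a deep network with frozen lower layers, whenever their features are linearly independent. Fully trained deep networks and dependent inputs remain open.

With two or more outputs, a typical passage has codimension at least three and our argument fails. We conjecture that full-rank patterns can then survive forever.

## A Derivation of the truncated second law

Write $u=u_D$, $g=g_D$ and $\Delta_\pi=\Delta-(\nabla U+\theta/R^2)\cdot\nabla$. After the starting time, $\rho=dp_t/d\mu$ is smooth and satisfies $\partial_s\rho=R^2(\Delta\rho-\nabla U\cdot\nabla\rho)$. Substituting $\rho=R^{-D}e^{-|\theta|^2/(2R^2)}u$ gives

$$\mathcal Tu=R^2\Delta_\pi u-(\mathcal V-D)u .$$

By the chain rule,

$$\mathcal Tg=R^2\Delta_\pi g+2R^2(1+u)|\nabla g|^2-(\mathcal V-D)g(1-g).$$

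For compactly supported $H$, differentiating $\pi_D$ and integrating $\theta\cdot\nabla H$ by parts gives

$$\frac d{ds}\int H\,d\pi_D=\int\big[\mathcal TH+(\mathcal V-D)H\big]d\pi_D .$$

Taking $H=\psi^2g$ proves the lemma for compactly supported $\psi$.

Now use cutoffs increasing to one. By Cauchy–Schwarz, the third term in the lemma is absorbed by half of the first, plus a bounded error. All other terms stay bounded, since $g\le1$ and $\pi$ has Gaussian tails. Thus $(1+u)|\nabla g|^2$ is integrable over bounded time intervals, and we can remove the cutoff for general $\psi$. Continuity of $\rho$ in $L^1(\mu)$ extends the identity to the starting time. ∎

## B Geometry of the reference measure

### B.1 Setting

Components of the hidden weights orthogonal to the inputs are independent Brownian motions that affect neither $A$, the loss, nor the NTK. We discard them, so $X$ is invertible and $N=m(n+1)$. After rescaling parameters, time and data by constants, (2) becomes (1) with

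$$A=XW^\top,\qquad f=\Phi v,\qquad U=\beta\mathcal L=\tfrac12|f-y|^2 .$$

The pair $(v,A)$ is a linear coordinate system. There is no explosion, because $v\cdot\nabla_vU\ge-|y|^2/4$ and $|\nabla_WU|\le C(1+|v|^2)$.

From now on $s$ is large and $D\in[-1,N+1]$. Integrals without a displayed measure are taken against $\pi_D$. A locally Lipschitz function $g$ is *admissible* if

$$0\le g\le1,\qquad \int g^2\le1,\qquad \mathcal E:=\mathcal E_D(g)<\infty .$$

Constants are uniform in $D$ and $g$. For a large constant $C_1$, the set $\mathcal N=\{|\theta|>Rs\}\cup\{|f|>C_1\sqrt s\}$ satisfies

$$\int_{\mathcal N}(1+|\theta|)^4\le R^{-3}. \tag{3}$$

**Faces.** For an entry $e=(i,j)$, write $a_e=A_{ij}$ and $v_e=v_j$. Call $e$ *soft* if $|a_e|\le2s$. Put

$$\delta_e=|v_e|(1-|\tanh a_e|),\qquad \delta=\min_{e\text{ soft}}\delta_e,\qquad\min\emptyset=\infty .$$

Let $\hat\Phi$ be $\Phi$ with its non-soft entries rounded to $\pm1$. Then $|\Phi-\hat\Phi|\le CR^{-4}$, so rounding changes $U$ by $O(1/R)$ when $|\theta|\le CRs$.

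A *face* $F$ specifies the set $E$ of soft entries and the signs of all other entries. On $F$, use the coordinates

$$z=(v,(\zeta_e)_{e\in E}),\qquad \zeta_e=v_e\tanh a_e,$$

together with the non-soft entries. The rounded output $\hat f=\hat\Phi v$ is a *linear* function of $z$. Let $r_F$ be its rank and put $D_F=N-|E|-r_F$. Note that $\operatorname{rank}\hat\Phi\le r_F$.

Since $|\partial\zeta_e/\partial a_e|\asymp\delta_e$, the density of $\pi_D$ in these coordinates satisfies, for $|\theta|\le CRs$,

$$\omega\asymp R^{-D}\exp\Big(-\frac{|\hat f(z)-y|^2}{2}-\frac{|\theta|^2}{2R^2}\Big)\prod_{e\in E}\delta_e^{-1}. \tag{4}$$

The non-soft entries integrate to $O(R^{nm-|E|})$. Because $|z|\le C|v|$, the exponential integrates over $z$ to $O(R^{m+|E|-r_F})$. Hence, for each fixed $\Lambda>0$,

$$\pi_D\big(F\cap\{\delta>\Lambda R,\ |\theta|\le Rs\}\big)\le C_\Lambda R^{D_F-D}. \tag{5}$$

### B.2 The walls

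**Lemma B.1.** For admissible $g$ and every $\Lambda>0$,

$$\int_{\{\delta\le\Lambda R\}}g^2\le C\Lambda^2\mathcal E+CR^{-c}(1+\mathcal E).$$

*Proof. Step 1: the set $\{\delta\le1\}$.* Take a point outside $\mathcal N$ with a soft entry satisfying $\delta_e\le1$, say with $a_e=a\ge0$. Increase this entry to any $a'\in[a,\sqrt R]$, keeping the other coordinates fixed. The output changes by at most one, so the density of $\pi_D$ in the coordinates $(v,A)$ drops by at most a factor $e^{C\sqrt s}$. Also

$$g(a)^2\le2g(a')^2+2\sqrt R\int_a^{a'}|\partial_eg|^2\,da_e .$$

Multiply by the density at $a$ and average over $a'\in[2s,\sqrt R]$. Then integrate over the starting points, for which $a\in[0,2s]$. With (3), this gives

$$\int_{\{\delta\le1\}}g^2\le Cs\,e^{C\sqrt s}\big(R^{-1/2}+R^{-3/2}\mathcal E\big). \tag{6}$$

*Step 2: a direction leading to that set.* Fix a face with $E\ne\emptyset$, the values of its non-soft entries, and the signs of $v_e$ for $e\in E$. Then each $\delta_e=|v_e|-|\zeta_e|$ is concave and Lipschitz in $z$. Moreover, $\delta$ is the minimum of finitely many linear forms $|v_e|\pm\zeta_e$. Fix one such form $\lambda$. It suffices to integrate over the starting points

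$$|\theta|\le Rs,\qquad 1<\delta(z)=\lambda(z)\le\Lambda R .$$

Let $q(z)=|\hat f(z)|^2+|v|^2/R^2$, and let $\xi$ be the shortest minimizer of $q$ on $\{\lambda=1\}$. We claim that $|\xi|\le C$.

To see this, fix a minimizer $\xi_0$ of $|\hat f|$ on $\{\lambda=1\}$. From $q(\xi)\le q(\xi_0)$ and $|\hat f(\xi)|\ge|\hat f(\xi_0)|$, we obtain $|v(\xi)|\le|v(\xi_0)|$ and $|\hat f(\xi)|\le C$. Since $\xi$ is orthogonal to the kernel of the fixed linear map $(v,\hat f,\lambda)$, the claim follows.

Parameterize lines by $z_0+\lambda\xi$, where the form vanishes at $z_0$. Minimality makes $z_0$ and $\xi$ orthogonal for $q$. Along such a line, therefore,

$$\tfrac12|\hat f-y|^2+\tfrac{|v|^2}{2R^2}=\text{const}+\tfrac12\lambda^2q(\xi)-\lambda\,y\cdot\hat f(\xi).$$

As $|y\cdot\hat f(\xi)|\le|y|\sqrt{q(\xi)}$, this expression increases by at most $|y|^2/2$ when $\lambda$ decreases toward zero.

*Step 3: integration along lines.* On a line containing starting points, $\{\delta>1\}$ is an interval with left endpoint $\lambda_*\ge1$. For a small constant $c_0$, we have $1/2\le\delta\le1$ on $I=[\lambda_*-c_0,\lambda_*]$.

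Between $I$ and a starting point, $|\theta|\le CRs$ and $\delta_e\ge1/2$ for all $e\in E$. These entries therefore remain soft, and $|W|^2/R^2$ changes by $o(1)$. Since $a_e=\frac12\ln\frac{v_e+\zeta_e}{v_e-\zeta_e}$, the path also has bounded speed in $\theta$.

For a starting point $\lambda$ and $\lambda'\in[\lambda_*-c_0,\lambda]$, we have

$$\delta_e(\lambda')\le\delta_e(\lambda)+C\lambda\le C\delta_e(\lambda).$$

By (4) and Step 2, $\omega(\lambda)\le C\omega(\lambda')$. If $\lambda'\in I$, some $\delta_e$ has fallen from at least $\lambda$ to at most one, so in fact $\omega(\lambda)\le C\omega(\lambda')/\lambda$.

Now multiply

$$g(\lambda)^2\le2g(\lambda')^2+C\Lambda R\int_{\lambda'}^{\lambda}|\nabla g|^2\,d\lambda''$$

by $\omega(\lambda)$, average over $\lambda'\in I$, and integrate over the starting points. Since $\int_1^{Rs}d\lambda/\lambda\le Cs$, summing over the finitely many choices gives

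$$\int_{\{1<\delta\le\Lambda R,\ |\theta|\le Rs\}}g^2\le Cs\int_{\{\delta\le1\}}g^2+C\Lambda^2\mathcal E .$$

Apply (3) and (6). ∎

### B.3 The term containing $\mathcal V$

**Lemma B.2.** For admissible $g$,

$$\int(\mathcal V-D)g^2\ge-\tfrac32\mathcal E-\eta_D,\qquad \eta_D=CR^{-c}+C\sum_{F:\,D_F<D}(D-D_F)R^{D_F-D}.$$

In particular, $\int^\infty\eta_D\,ds\le C$ uniformly in $D$, and $\eta_D\le CR^{-c}$ for integer $D$.

*Proof.* Let $Y$ be a linear vector field in $v$, which may depend on $A$. Expanding $\int|R\nabla_vg-gY/R|^2\ge0$ and integrating by parts in $v$ gives

$$\int g^2\Big(Y\cdot\nabla_vU+\frac{Y\cdot v-|Y|^2}{R^2}-\operatorname{div}_vY\Big)\le\mathcal E. \tag{7}$$

Take $Y$ to be the orthogonal projection of $v$ onto the row space of $\hat\Phi$. The middle term vanishes, and $\operatorname{div}_vY\le r_F$. Also $|(v-Y)\cdot\nabla_vU|\le C/R$ outside $\mathcal N$. With $F$ denoting the face containing $\theta$,

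$$\int g^2\,v\cdot\nabla_vU\le\int g^2r_F+\mathcal E+C/R .$$

Next, let $\tau_e$ be $a_e$ clipped to $[-2s,2s]$. Outside $\mathcal N$, we have $|(a_e-\tau_e)\partial_eU|\le C/R$. Integration by parts gives

$$\int g^2\tau_e\partial_eU=\int g^2\Big(\mathbf 1_{\{e\text{ soft}\}}-\frac{\tau_e\,\partial_e|\theta|^2}{2R^2}\Big)+2\int\tau_e\,g\,\partial_eg\le\int_{\{e\text{ soft}\}}g^2+\frac{Cs^2}{R}(1+\mathcal E).$$

Summing over $e$,

$$\int(\mathcal V-D)g^2\ge\int(D_F-D)g^2-\mathcal E-CR^{-c}(1+\mathcal E).$$

Choose $\Lambda$ to be a small constant. By Lemma B.1, the set $\{\delta\le\Lambda R\}$ contributes at least $-\mathcal E/4-CR^{-c}(1+\mathcal E)$ to the integral on the right. On its complement, use $g\le1$, (3) and (5) for the faces with $D_F<D$.

The uniform integrability of $\eta_D$ follows from $\int_0^\infty xe^{-xs}ds=1$ for $x>0$. ∎

Taking $Y=v/2$ in (7) also gives $\int g^2|v|^2/R^2\le C(\mathcal E+\int g^2)$. If $\Lambda R<\delta<\infty$, then $|v|>\Lambda R$. Together with Lemma B.1, this yields, for $\Lambda\ge1$,

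$$\int_{\{\delta<\infty\}}g^2\le C\Lambda^2\mathcal E+C\Lambda^{-2}\int g^2+CR^{-c}. \tag{8}$$

### B.4 Chambers and passages

For a sign matrix $S$, put $D_S=N-\operatorname{rank}S$ and

$$\mathcal C_S=\{|\theta|\le Rs,\ S_ea_e>2s\ \ \forall e\},\qquad \mathcal C_S^+=\{|\theta|\le Rs,\ S_ea_e\ge2\sqrt R\ \ \forall e\}.$$

On the convex set $\mathcal C_S$, the density of $\pi$ is comparable to $\exp(-|Sv-y|^2/2-|\theta|^2/(2R^2))$. Hence

$$\pi(\mathcal C_S)\asymp R^{D_S},\qquad \pi(\mathcal C_S\setminus\mathcal C_S^+)\le CR^{D_S-1/2}. \tag{9}$$

A probability density $e^{-V}$ on a convex set, with $\nabla^2V\succeq R^{-2}I$, has Poincaré constant at most $R^2$ [13]. A median lies within one standard deviation of the mean. Writing $\operatorname{med}_S$ for the median under $\pi$ restricted to $\mathcal C_S$, we obtain

$$\int_{\mathcal C_S}(g-\operatorname{med}_Sg)^2\le C\mathcal E. \tag{10}$$

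**Lemma B.3.** If $S$ and $S'$ differ in one entry and $D_S,D_{S'}\ge D$, then every admissible $g$ satisfies

$$|\operatorname{med}_Sg-\operatorname{med}_{S'}g|^2\le Cs\,\mathcal E .$$

*Proof.* Let the entry be $e=(i,j)$, and let $r_0$ be the rank after deleting column $j$. If $\operatorname{rank}S=r_0$, choose $\xi\in\ker S$ with $\xi_j=1$. Otherwise put $\xi=0$. Draw independently:

- $S_{e'}a_{e'}$ uniformly from $[R,2R]$, for each $e'\ne e$;
- $v^0$ uniformly from $\{v:v_j=0,\ |v|\le R,\ |Sv|\le1\}$, a set of volume $\asymp R^{m-1-r_0}$;
- $\alpha_1,\alpha_2$ uniformly from $[0,1]$.

Define a random path $\Gamma(\lambda)$, $0\le\lambda\le R$, by

$$v=v^0+\alpha_1(\mathbf e_j+\lambda\xi),\qquad S_ea_e=\lambda(1+\alpha_2).$$

It has bounded speed and stays in $\{|\theta|\le CR\}$. The vector $Sv$ is bounded along it, and $\delta_e\le2(1+\lambda)e^{-2\lambda}$, so $f$ is bounded too. Thus $\pi$ has Lebesgue density at least $c$ along the path.

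The Lebesgue density of $\Gamma(\lambda)$ is at most

$$\frac{CR^{2+r_0-N}}{\lambda(1+\lambda\xi_j)}\mathbf 1_{\{\lambda\le|a_e|\le2\lambda\}} .$$

Its integral over $\lambda$, denoted by $J$, is at most $CR^{2+r_0-N}/(1+|a_e|\xi_j)$. For either choice of $\xi$,

$$\int J^2d\theta=\int_0^R\mathbb EJ(\Gamma(\lambda))\,d\lambda\le CR^{2+r_0-N}\int_0^R\frac{d\lambda}{1+\lambda\xi_j}\le CsR^{2-D_S}.$$

By Cauchy–Schwarz,

$$|\mathbb Eg(\Gamma(R))-\mathbb Eg(\Gamma(0))|^2\le C\Big(\int|\nabla g|J\,d\theta\Big)^2\le Cs\,\mathcal E .$$

The endpoint lies in $\mathcal C_S$ and has $\pi$-density at most $CR^{-D_S}$. Hence (10) gives $|\mathbb Eg(\Gamma(R))-\operatorname{med}_Sg|^2\le C\mathcal E$. The same construction for $S'$ has the same law at $\lambda=0$, which proves the lemma. ∎

**Remark B.4.** After normalization, $\pi$ is the Gibbs law with weight decay $R^{-2}$. Apply (8) with $D=N-1$ and the constant function $g^2=\min(1,1/\pi_D(\mathbb R^N))$. Letting $R\to\infty$ and then $\Lambda\to\infty$ shows that soft entries have vanishing probability. By (3) and (9), the law concentrates on rank-one patterns.

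## C Proof of rank collapse

### C.1 Finite dissipation

For any solution, $\psi g_D$ is admissible at almost every time, because $g_D^2\le u_D$. Lemmas 2.2 and B.2, with Young's inequality, give

$$\frac d{ds}\int\psi^2g_D\ge\frac{R^2}{4}\int\psi^2|\nabla g_D|^2-C\mathcal E_D(\psi)-\int|\mathcal T\psi^2|-\eta_D. \tag{11}$$

Taking $\psi=1$ shows that, uniformly over solutions, $D$, and large $s_1$,

$$\int_{s_1}^\infty\mathcal E_D(g_D)\,ds\le C. \tag{12}$$

### C.2 Reaching a jammed chamber

**Lemma C.1.** There are constants $Q,L>1$ with the following property for all large $s_1$. Suppose a solution has mass one and satisfies $\int h^2d\pi\le\sqrt R$ on $[s_1,Ls_1]$. Then, at some time in this interval, it gives mass at least $1/2$ to

$$\bigcup_{S\text{ jammed}}\mathcal C_S^+\cap\{u_{D_S}\le Q\}.$$

*Proof.* By (12), some $s$ in the interval satisfies

$$s\Big(\int_{-1}^{N+1}\mathcal E_D(g_D)\,dD+\sum_{D=0}^N\mathcal E_D(g_D)\Big)\le\varepsilon:=\frac{C}{\ln L}.$$

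We work at this time, with $L$ large enough that $\varepsilon\le1$.

*Step 1: recovering probability from the truncations.* By Markov's inequality and $\pi(\mathbb R^N)\le CR^N$, we have $R^{-N-1}\le h\le R/2$ outside probability $CR^{-1/2}$. For such $h$, the values $D\in[-1,N+1]$ with $1/2\le u_D\le1$ form an interval of length $(\ln2)/s$. On that interval $g_D^2\ge2u_D/9$. Consequently, every measurable set $B$ satisfies

$$p_t(B)\le Cs\int_{-1}^{N+1}\Big(\int_{B\cap\{u_D\le1\}}g_D^2\,d\pi_D\Big)dD+CR^{-1/2}. \tag{13}$$

We also have

$$s\int_{\mathbb R}\Big(\int g_D^2\,d\pi_D\Big)dD=\int_0^\infty\frac{du}{(1+u)^2}=1 .$$

*Step 2: the walls carry little mass.* Insert (3) and (8) into (13), with $\Lambda=\varepsilon^{-1/4}$. The mass outside $\bigcup_S\mathcal C_S$ is at most $C\sqrt\varepsilon+o(1)$.

*Step 3: most mass has bounded density.* Put $h_S=\operatorname{med}_Sh$. By Markov's inequality and (9), $h_S\le CR^{-D_S}$.

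On $\{h>4h_S,\ u_D\le1\}$, we have $\operatorname{med}_Sg_D\le u_D/4\le g_D/2$. Hence (10) and (13) give

$$p_t(\mathcal C_S\cap\{h>4h_S\})\le C\varepsilon+o(1).$$

On the rest of $\mathcal C_S$, we have $u_{D_S}\le Q$ for a constant $Q$. By (9), only $o(1)$ of this remaining mass lies outside $\mathcal C_S^+$.

*Step 4: unjammed chambers carry little mass.* If $S$ is not jammed, follow the path described after Definition 3.2 to a pattern $S'$ of smaller rank. With $D=D_S$,

$$\operatorname{med}_{S'}g_D\le R^Dh_{S'}\le C/R .$$

Applying Lemma B.3 along the path gives $\operatorname{med}_Sg_D\le C\sqrt\varepsilon+o(1)$. Since $R^Dh_S$ is bounded, it obeys the same estimate. Step 3 now gives $p_t(\mathcal C_S)\le C\sqrt\varepsilon+o(1)$.

Choose $L$ large, and then $s_1$ large. ∎

### C.3 Remaining in a jammed chamber

**Lemma C.2.** Let $S$ be jammed. Suppose that at a large time $s_1$ a solution is supported in $\mathcal C_S^+$ and satisfies $u_{D_S}\le Q$. At each later time, its mass outside $\mathcal C_S^+$ is at most $C(1+Q)e^{-cs_1}$.

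*Proof.* Put $r=\operatorname{rank}S$ and $D=D_S$. Let $b_1\le b_2\le b_3$ be the three smallest values of $S_ea_e$. With $\chi(x)=\min(1,x_+)$, define

$$\psi=\chi\big(b_1/\sqrt R+2\big)\,\chi(b_2)\,\chi\big(b_3/\sqrt R-1\big).$$

Then $\psi=1$ on $\mathcal C_S^+$. On its support, $\Phi$ is within $Ce^{-2\sqrt R}$ of a matrix obtained from $S$ by changing at most two entries. The first nonzero change raises the rank, so all these matrices have rank at least $r$. By compactness, $\sigma_r(\Phi)\ge c$.

The Gaussian integral over $v$ is at most $CR^m\prod_k(1+R^2\sigma_k^2)^{-1/2}$. On the support of $\psi$, the $A$-marginal of $\pi_D$ is therefore at most

$$CR^{-nm}e^{-c|A|^2/R^2}\,w(A)\,dA,\qquad w=\min\{1,(R\sigma_{r+1}(\Phi))^{-1}\}.$$

Using only $w\le1$ and (3), we obtain

$$\pi_D(\{\psi>0\}\setminus\mathcal C_S^+)\le CR^{-1/2}. \tag{14}$$

We next bound the energy. When $b_1\le1$, the first changed entry differs from its value in $S$ by at least a constant. Some $(r+1)$-minor then has modulus at least $c$ before the second entry is changed. This minor is affine in the second change, and $\sigma_{r+1}$ is at least a constant times its modulus. Thus $w\le C/R$ when $b_2\ge C$, and $\int_0^1w\,db_2\le Cs/R$.

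The three factors of $\psi$ consequently satisfy the following bounds, up to constants, within its support.

| Varying factor | Region | $\pi_D$-measure | Squared gradient |
|---|---|---|---|
| First | $-2\sqrt R\le b_1\le-\sqrt R$ | $R^{-3/2}$ | $R^{-1}$ |
| Second | $-2\sqrt R\le b_1\le1,\ \ 0\le b_2\le1$ | $sR^{-5/2}$ | $1$ |
| Third | $b_1,b_2,b_3\in[-2\sqrt R,2\sqrt R]$ | $R^{-3/2}$ | $R^{-1}$ |

Hence $\mathcal E_D(\psi)\le CsR^{-1/2}$. Also, $\mathcal T\psi^2$ is bounded and vanishes almost everywhere outside the set in (14). By (11), $\int\psi^2g_D$ decreases by at most $Ce^{-cs_1}$ after time $s_1$.

Apply this to the given solution multiplied by $\epsilon\in(0,1)$. If its original mass is $M$, the functional starts at no less than $\epsilon M/(1+\epsilon Q)$. By (14), it is later at most $\epsilon\,p_t(\mathcal C_S^+)+CR^{-1/2}$. Therefore

$$M-p_t(\mathcal C_S^+)\le\epsilon Q+C\epsilon^{-1}e^{-cs_1}.$$

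Take $\epsilon=e^{-cs_1/2}$. ∎

### C.4 Conclusion

*Proof of Theorem 4.1.* We use the following consequence of the integrated maximum principle [14, Ch. 15]. For the heat kernel $\rho_t(\theta_0,\cdot)$ of any weighted manifold and any $a>2$,

$$\int\rho_t(\theta_0,\theta)^2\,e^{\operatorname{dist}(\theta_0,\theta)^2/(at)}\,d\mu(\theta)$$

is finite and nonincreasing in $t$. Since $|\theta|^2/4\le|\theta-\theta_0|^2/3+|\theta_0|^2$, the law started at $\theta_0$ satisfies $\int h^2d\pi\le C(\theta_0)$ for $t\ge1$.

*Part 1.* Fix a large $t$, with corresponding value $s$, and put $k=\lfloor\ln s/(2\ln L)\rfloor$. Run $k$ rounds, on the intervals $[L^{i-1}\sqrt s,L^i\sqrt s]$.

In each round, apply Lemma C.1 to the process conditioned on not yet being marked. Mark a trajectory with $\hat S=S$ if, at the selected time, it lies in the part of that lemma's set indexed by $S$. Stop early if the unmarked probability is at most $2^{-k}$.

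The conditioned law is a solution, by the Markov property. Before we stop, it satisfies $\int h^2d\pi\le4^kC(\theta_0)\le e^{\sqrt s/2}$, so the lemma applies. Each round at least halves the unmarked probability. Applying Lemma C.2 to each marked piece gives, for every $t'\ge t$,

$$\mathbb P\big(\text{unmarked, or }\theta_{t'}\notin\mathcal C^+_{\hat S}\big)\le2^{-k}+Cke^{-c\sqrt s}\le Cs^{-c}.$$

Here the chamber is taken at time $t'$. Thus $S_t$ is Cauchy in probability, its limit is jammed, and

$$\mathbb P(\theta_t\notin\mathcal C^+_{S_\infty})\le C(\ln t)^{-c}. \tag{15}$$

*Part 2.* Let $S$ be jammed. Start at a sufficiently large time from $\pi$ restricted to $\mathcal C_S^+$ and normalized. By (9) and Lemma C.2, at least half of the mass is in $\mathcal C_S^+$ at each later time. The actual law has a positive continuous density, so it dominates a positive multiple of this compactly supported starting law.

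*Part 3.* On $\mathcal C_S^+$, both $\Phi-S$ and $\nabla_Wf$ tend to zero uniformly. Apply (15) and undo the rescaling.

*Part 4.* Start in $\mathcal C_S^+$ at time $t$ and run for a further time $s^2$. Using the same noise, compare with the diffusion for the convex potential $|Sv-y|^2/2$.

While all $S_ea_e\ge\sqrt R$ and $|v|\le R^2$, the two drift fields differ by at most $e^{-\sqrt R}$. By convexity, the processes then stay within $s^2e^{-\sqrt R}$ of each other. In the comparison process, $W$ is a Brownian motion and $Sv$ is an Ornstein–Uhlenbeck process on $\operatorname{col}S$. Both processes therefore stay in this region with probability tending to one.

The initial value of $Sv$ is $O(Rs)$ and is damped by $e^{-cs^2}$. Hence $f$ converges in law, uniformly in the starting point, to $\mathcal N(Py,P)$, where $P$ projects onto $\operatorname{col}S$. It follows that $U$ converges in law to $\frac12|y-Py|^2+\frac12Z$. Apply (15) and undo the rescaling. ∎

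## D Proof that the collapse is slow

*Proof of Proposition 4.3.* Choose $S$ containing $4n+2$ disjoint invertible $n\times n$ blocks, and put $D=N-n$. Define

$$\varrho=|Sv|+\sum_e(-S_ea_e)_+,\qquad \psi=\chi\big(9-12(\ln\varrho)/s\big).$$

Thus $\psi=1$ for $\varrho\le R^{2/3}$, and $\psi=0$ for $\varrho\ge R^{3/4}$.

*Step 1: the energy of the cutoff.* We claim that, for $R^{2/3}\le x\le R^{3/4}$,

$$\pi_D(x\le\varrho\le2x)\le Cx^2/R^2 .$$

By (3), we may work outside $\mathcal N$. Let $k$ count the entries with $S_ea_e\le2s$. Each of them lies in an interval of length $O(x)$. When $k\le4n+1$, one block is intact, so the integral over $v$ is $O(R^{m-n})$.

- If $k=0$, then $\varrho=|f|+o(1)<x$, so this case does not occur.
- If $k=1$ and the entry is soft, the measure is at most $Cs/R\le Cx^2/R^2$.
- If $k=1$ and the entry is not soft, its sign is reversed. Then $2|v_e|=|f-Sv|+o(1)\le Cx$. Restricting both $a_e$ and $v_e$ gives $Cx^2/R^2$.
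- If $2\le k\le4n+1$, restricting two entries gives $Cx^2/R^2$.
- If $k\ge4n+2$, the measure is at most $CR^n(x/R)^{4n+2}\le Cx^2/R^2$.

Since $|\nabla\psi|\le C/(s\varrho)$, summing over $O(s)$ dyadic values of $x$ gives $\mathcal E_D(\psi)\le C/s$. The same estimates bound each of

$$\int|\mathcal T\psi^2|,\qquad \pi_D(\{\psi>0\}\setminus\mathcal C_S),\qquad \pi_D(\mathcal C_S\cap\{\psi<1\})$$

by $CR^{-c}$.

*Step 2: iteration.* At a large time $s_1$, start a solution with $u_D=c_0\mathbf 1_H$. Here $H\subset\mathcal C_S$ has at least half of its $\pi$-measure, and $c_0$ is a small constant.

By (11), the functional $\int\psi^2g_D$ decreases at rate at most $C/s$. There are therefore constants $c_1,c_2>0$ such that

$$p_t(\mathcal C_S)\ge\int_{\mathcal C_S}g_D\ge c_1\qquad\text{for }s\in[s_1,(1+c_2)s_1].$$

By (12), some time in the second half of this interval has $\mathcal E_D(g_D)\le C/s$. At that time, (10) implies that $u_D\ge c_3$ on at least half of $\mathcal C_S$. The solution thus dominates a fixed multiple of another starting measure of the same kind.

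The actual law dominates a multiple of the first starting measure, by positivity of its density. Reaching time $s$ takes $O(\ln s)$ iterations, each losing a constant factor. Hence $\mathbb P(\theta_t\in\mathcal C_S)\ge cs^{-C}$, and $S$ has rank $n$. ∎
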